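# Expressiveness of stability-certified neural NARX models with general Lipschitz activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural NARX (NNARX) models can be kept stable by bounding the product of the spectral norms of their weight matrices. This certificate involves the activation function $\sigma$ only through its Lipschitz constant $L_\sigma$, and it does not reveal which plants can still be modeled. In this paper we determine these plants for every non-affine Lipschitz $\sigma$, shared by all layers, when depth and width are unrestricted. For a bound $K$ below the stability threshold, a continuous NARX plant on a box can be simulated with arbitrary accuracy if and only if its regression function, divided by $K$, contracts the same quadratic forms as a single neuron. As a consequence, all such plants that are $K$-Lipschitz in the state can be simulated if and only if at least one of the measures $(L_\sigma\pm\sigma')\,dt$ is not doubling. Softplus and the hard saturation pass this test, whereas tanh and GELU fail it. We also give the corresponding criterion for layerwise normalization, and a continuum of sigmoids with strictly increasing expressiveness.

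## 1. Introduction

A black-box model intended for control must be flexible enough to describe the plant, and well behaved enough to be simulated over long horizons. Balancing these requirements is a recurring issue in nonlinear system identification (Schoukens and Ljung, 2019).

For NNARX models, whose regression function is a feed-forward neural network, Bonassi et al. (2021) secured the second requirement with one inequality. The model is Input-to-State Stable (ISS) and Incrementally ISS ($\delta$ISS) if the product of the weights' norms and of the activations' Lipschitz constants is below $1/\sqrt N$, where $N$ is the look-back horizon. Conditions of this kind are used in learning-based control (Bonassi et al., 2022), and less conservative ones exist for shallow networks (D'Amico et al., 2022).

The effect of norm constraints on flexibility has mainly been studied for static networks whose weight matrices have norm at most one. With the Rectified Linear Unit (ReLU), such networks cannot represent the absolute value exactly (Anil et al., 2019), and Neumayer et al. (2023) showed that learnable splines are the most expressive componentwise activations. Density among Euclidean 1-Lipschitz maps was later proved for scalar residual networks (Murari et al., 2025), for ReLU networks (Goujon, 2026), and for vector-valued architectures that can produce the absolute value (Murari et al., 2026).

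These results concern particular activations or architectures, whereas the NNARX certificate admits every Lipschitz activation. Without norm constraints, a continuous activation is universal exactly when it is not a polynomial (Leshno et al., 1993). To the best of our knowledge, no counterpart of this criterion is available under spectral norm constraints.

We therefore ask: *given the activation function, which plants can a certified NNARX reproduce?* We consider one non-affine Lipschitz activation, arbitrary depth and width, a fixed stability margin, and continuous NARX plants evolving in a box. Theorem 7 describes the reproducible plants exactly. Theorem 10 identifies the activations for which the certificate imposes nothing beyond a Lipschitz bound, and Corollary 11 does the same for layerwise normalization. Theorem 12 shows that the remaining activations give a continuum of distinct model classes. These are existence results, and they do not bound the size of the networks.

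### 1.1 Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. The vector of ones is $\mathbf 1$, and $e_i$ is the $i$-th basis vector. Scalar functions act on vectors componentwise. A boldface letter $\mathbf z=(z_1,\dots,z_r)$ is a *configuration* of $r$ points in a Euclidean space. Maps act on configurations point by point, and $D(\mathbf z)$ is the matrix with entries $\|z_i-z_j\|^2$.

## 2. NNARX models

Consider $m\ge1$ inputs and $p\ge1$ outputs. The state $x_k\in\mathbb R^n$, $n=(m+p)N$, stacks the pairs $(y_j,u_{j-1})$ for $j=k-N+1,\dots,k$. An NNARX model with $M\geq1$ layers is the recursion $y_{k+1}=f(x_k,u_k)$, where

$$
f(x,u)=U_0f_M+b_0,\qquad f_i=\sigma(W_iu+U_if_{i-1}+b_i),\qquad f_0=x. \tag{1}
$$

Throughout, $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and not affine, and $L_\sigma$ is its *least* Lipschitz constant. We call

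$$
G=L_\sigma^M\prod_{i=0}^M\|U_i\|
$$

the *gain* of the network. The certificate of Bonassi et al. (2021) is

$$
G<1/\sqrt N. \tag{2}
$$

It leaves the matrices $W_i$ and the biases free. Dividing $\sigma$ by $L_\sigma$, and absorbing this factor in the next layer, changes neither $f$ nor $G$. Hence we assume $L_\sigma=1$.

Let $\mathcal X=[-1,1]^n$ and $\mathcal U=[-1,1]^m$, and fix $K\in(0,1/\sqrt N)$.

**Definition 1 (Plant).** A plant is a recursion $y_{k+1}=F(x_k,u_k)$ with $F:\mathcal X\times\mathcal U\to[-1,1]^p$ continuous.

**Definition 2 (Reproducibility).** The *simulation error* of a model is the supremum of the distance between its open-loop output and the plant's output, over all times, all common initial states in $\mathcal X$, and all common input sequences with values in $\mathcal U$. A plant is *$K$-reproducible* if models (1) with $G\le K$ achieve arbitrarily small simulation error.

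**Lemma 3.** *A plant is $K$-reproducible if and only if $F$ is a uniform limit on $\mathcal X\times\mathcal U$ of networks with $G\le K$.*

**Proof.** Let $\eta=\max_{\mathcal X\times\mathcal U}\|f-F\|$. The first simulation step shows that the simulation error is at least $\eta$. The network is $K$-Lipschitz in $x$ on $\mathbb R^n$, and the states of model and plant differ only in their output entries. The norms $\varepsilon_k$ of the output errors thus satisfy

$$
\varepsilon_{k+1}\le\eta+K\sqrt N\max_{0\le j<N}\varepsilon_{k-j}.
$$

By induction, $\varepsilon_k\le\eta/(1-K\sqrt N)$ for all $k$. ∎

## 3. Approximation properties

### 3.1 Operations that preserve the gain

For $s>0$, let $\sigma_s(t)=\sigma(st)/s$. A *chain* is a composition

$$
A_0\circ\sigma_{s_M}\circ A_M\circ\dots\circ\sigma_{s_1}\circ A_1,
$$

where $A_i(z)=V_iz+\tilde W_iu+\tilde b_i$, $\|V_i\|\le1$, and $\tilde W_0=0$. A chain is a network (1) with $G\le1$: take $s_0=1$, $U_i=(s_i/s_{i-1})V_i$ for $i\geq 1$, and $U_0=V_0/s_M$.

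Let $\mathcal N$ be the set of maps $g:\mathbb R^d\times\mathcal U\to\mathbb R^{d'}$, with $d,d'$ arbitrary, that are limits of chains uniformly on compact sets. Its elements are continuous and 1-Lipschitz in $z$, and $\mathcal N$ is closed under such limits. Compositions act on $z$, with the same $u$ in every factor.

**Lemma 4.**

*(a) $\mathcal N$ contains the maps $z\mapsto Vz+b$ with $\|V\|\le1$. It is closed under compositions, direct sums, and convex combinations.*

*(b) $\mathcal N$ contains $z\mapsto z+b(u)$ for every continuous $b$.*

*(c) $\mathcal N$ is closed under finite convex combinations whose weights depend continuously on $u$.*

**Proof.** (a) Two chains compose to a chain, and the Lipschitz property carries this over to limits.

Let $\sigma$ be differentiable at $t_0$. For any $s>0$, the scalar map

$$
z\mapsto\pm\sqrt J\,\big[\sigma_s(z/\sqrt J+t_0/s)-\sigma_s(t_0/s)\big]
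$$

is a chain with one layer of $J$ identical neurons. With the appropriate sign, it tends to $|\sigma'(t_0)|z$ as $J\to\infty$. Since $|\sigma'(t_0)|$ can be arbitrarily close to one, the identity is approximated by one layer of *any prescribed scale* $s$.

This gives the affine maps. Running such layers beside those of a chain also gives $g\oplus\mathrm{id}\in\mathcal N$ for $g\in\mathcal N$. General direct sums follow by composition.

If $g\in\mathcal N$ and $a>0$, then $z\mapsto ag(z/a,u)$ is in $\mathcal N$, because $a\sigma_s(z/a)=\sigma_{s/a}(z)$. For $0<\lambda<1$, each arrow in

$$
z\mapsto(\sqrt\lambda\, z,\sqrt{1-\lambda}\,z)\mapsto(\sqrt\lambda\, g_1,\sqrt{1-\lambda}\,g_2)\mapsto\lambda g_1+(1-\lambda)g_2
$$

is therefore realized by an element of $\mathcal N$.

(b) A non-affine Lipschitz function is not a polynomial. By Leshno et al. (1993), $b$ is then a uniform limit of maps $C\sigma(Wu+w)$. Place $J$ copies of these neurons beside an approximate identity layer, and read each copy through $C/J$. The output matrix has norm at most $(1+\|C\|^2/J)^{1/2}$. Divide the output by this number and let $J\to\infty$.

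(c) We construct an input-dependent scalar factor, then a switch, and finally the convex combination.

Let $a(u)<b(u)$ be continuous scalar functions. By (a) and (b), $\mathcal N$ contains

$$
z\mapsto\frac1{b-a}\int_a^b\frac{\sigma(\tau+sz)-\sigma(\tau)}{s}\,d\tau,
$$

which is a limit of Riemann sums. As $s\to0$, this map tends to multiplication by the chord slope $(\sigma(b)-\sigma(a))/(b-a)$.

Some chord has slope of modulus less than one, since $\sigma$ is not affine. Fix an even power that makes this slope as small as desired. Then pick a second chord whose slope, raised to the same power, is as close to one as desired. Given disjoint closed sets $E_1,E_2\subset\mathcal U$, interpolate the endpoints of the two chords continuously in $u$. Repeated composition gives a map $z\mapsto h(u)z$ in $\mathcal N$, where $0\le h\le1$ and $h$ is arbitrarily close to $1$ on $E_1$ and to $0$ on $E_2$.

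We next rotate by successive projections, a device familiar from quantum measurement (Aharonov and Vardi, 1980). Let $P_j$ be the orthogonal projector of $\mathbb R^2$ onto the line at angle $j\pi/(2J)$, and set

$$
T_j=P_j+h(u)(I-P_j),\qquad v(u)=T_J\cdots T_1e_1 .
$$

If $h=1$, then $v=e_1$. If $h=0$, then $v=\cos^J(\pi/(2J))\,e_2$, which tends to $e_2$ as $J\to\infty$. Each $T_j$ is symmetric and is a rotated copy of $\mathrm{diag}(1,h)$. Hence $z\mapsto(v_1z,v_2z)$ and its transpose belong to $\mathcal N$. For $g_1,g_2\in\mathcal N$, so does the *switch*

$$
v_1\,g_1(v_1z,u)+v_2\,g_2(v_2z,u).
$$

Fix a compact set of values of $z$. Choosing first $J$ and then $h$, we make the switch arbitrarily close to $g_1$ for $u\in E_1$ and to $g_2$ for $u\in E_2$. For every $u$, its norm is at most $\|g_1(0,u)\|+\|g_2(0,u)\|+\|z\|$.

Now let $\lambda:\mathcal U\to[0,1]$ be continuous. Average $R$ switches, the $j$-th having $E_1=\{\lambda\ge j/R\}$ and $E_2=\{\lambda\le(j-1)/R\}$. At each $u$, exactly $\lfloor R\lambda(u)\rfloor$ of them have $u\in E_1$, and at most one has $u\notin E_1\cup E_2$. Letting $R\to\infty$ gives $\lambda g_1+(1-\lambda)g_2\in\mathcal N$. Longer combinations follow by induction when the weights are positive, and by a limit in general. ∎

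### 3.2 Reproducible plants

For a symmetric $r\times r$ matrix $Q$ with $Q\mathbf 1=0$, write

$$
Q[\mathbf z]=\sum_{i,j}Q_{ij}\,z_i^\top z_j=-\frac12\sum_{i,j}Q_{ij}D(\mathbf z)_{ij}. \tag{3}
$$

**Definition 5 (Multiplier).** Such a matrix is a *multiplier* of $\sigma$ if it is positive semidefinite and $Q[\sigma(\mathbf t)]\le Q[\mathbf t]$ for all $\mathbf t\in\mathbb R^r$.

Graph Laplacians are multipliers of every activation. They are Dirichlet forms in the sense of Beurling and Deny (1958), and related matrices are used for repeated nonlinearities in robust control (D'Amato et al., 2001). A particular activation may have further multipliers, and these limit its expressiveness.

Define the *loss* of a neuron by

$$
\ell(a,b)=(a-b)^2-(\sigma(a)-\sigma(b))^2,\qquad\Lambda(\mathbf t)_{ij}=\ell(t_i,t_j).
$$

Let $\mathcal C$ be the closed convex cone generated by the matrices $\Lambda(\mathbf t)$ and $D(\mathbf t)$, $\mathbf t\in\mathbb R^r$. Every linear functional on symmetric matrices with zero diagonal has the form of the last expression in (3). It is nonnegative on $\mathcal C$ exactly when $Q$ is a multiplier. The separation theorem thus gives

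$$
D(\mathbf x)-D(\mathbf y)\in\mathcal C\iff Q[\mathbf y]\le Q[\mathbf x]\ \text{ for every multiplier }Q. \tag{4}
$$

The next Lemma shows that depth realizes every element of this cone. Steering finite configurations is also the approach of Goujon (2026) for ReLU networks. Here we work with distance matrices (Schoenberg, 1935), from which each neuron subtracts its loss.

**Lemma 6.** *Let $x_1,\dots,x_r$ be distinct and $D(\mathbf x)-D(\mathbf y)\in\mathcal C$. Then some $g\in\mathcal N$, independent of $u$, satisfies $g(\mathbf x)=\mathbf y$.*

**Proof.** We may assume $r\ge2$. For a matrix $D$, set

$$
\Gamma(D)_{ij}=\tfrac12(D_{ir}+D_{jr}-D_{ij}),\qquad i,j<r.
$$

Then $\Gamma(D(\mathbf z))$ is the Gram matrix of the vectors $z_i-z_r$. It is positive definite exactly when $\mathbf z$ is affinely independent.

*Lifting.* Fix $\varepsilon\in(0,1)$ and a unit vector $w$ such that the numbers $\tau_i=w^\top x_i$ are distinct. We claim that the vectors $(\sigma(\lambda\tau_i+b))_{i\le r}$, with $\lambda^2\le\varepsilon/r$ and $b\in\mathbb R$, span $\mathbb R^r$.

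The argument follows Leshno et al. (1993). If $\alpha$ is orthogonal to all these vectors, the same holds with $\sigma$ replaced by a non-affine mollification $\tilde\sigma$. Differentiating $j$ times in $\lambda$ at $0$ yields $\tilde\sigma^{(j)}(b)\sum_i\alpha_i\tau_i^j=0$. Since $\tilde\sigma$ is Lipschitz and non-affine, none of its derivatives vanishes identically. Hence $\sum_i\alpha_i\tau_i^j=0$ for all $j\geq0$, and $\alpha=0$ by the Vandermonde determinant.

Selecting $r$ of these vectors, we obtain $\phi(x)=\sigma(Ax+b)$ with $\|A\|^2\le\varepsilon$ and $\phi(\mathbf x)$ affinely independent. The map $x\mapsto(\sqrt{1-\varepsilon}\,x,\phi(x))$ is in $\mathcal N$, and it produces the first of the matrices

$$
D_0=(1-\varepsilon)D(\mathbf x)+D(\phi(\mathbf x)),\qquad D_1=(1-\varepsilon)D(\mathbf y)+D(\phi(\mathbf x)).
$$

We have $D_0-D_1\in\mathcal C$, and $D_1\to D(\mathbf y)$ as $\varepsilon\to0$. Moreover, for some $\gamma>0$, $\Gamma\succeq2\gamma I$ on the whole segment from $D_0$ to $D_1$.

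*One step.* Suppose that $\Gamma(D(\mathbf z))\succeq\gamma I$, and let $\mathbf t\in\mathbb R^r$. The equations $v^\top z_i+\beta=t_i$ have a solution with

$$
\|v\|^2\le\gamma^{-1}\sum_i(t_i-t_r)^2. \tag{5}
$$

For $s>0$ with $s\ge\|v\|$, the map

$$
z\mapsto\Big(\big(I-vv^\top/s^2\big)^{1/2}z,\ \ \sigma(v^\top z+\beta)/s\Big) \tag{6}
$$

is an affine isometry followed by $\mathrm{id}\oplus\sigma_s$, so it belongs to $\mathcal N$. It changes $D(\mathbf z)$ into exactly $D(\mathbf z)-\Lambda(\mathbf t)/s^2$. If the last component is dropped, it gives $D(\mathbf z)-D(\mathbf t)/s^2$ instead.

*Steering.* Choose a finite sum $S=\sum_lc_lS_l$ within $\eta$ of $D_0-D_1$, where $c_l>0$ and each $S_l$ is a generator of $\mathcal C$. Perform $R$ rounds, each subtracting every $c_lS_l/R$ in turn by a step with $s^2=R/c_l$.

All the prescribed intermediate matrices lie within $\eta+O(1/R)$ of the segment. For small $\eta$ and then large $R$, they satisfy $\Gamma\succeq\gamma I$. The bound (5) does not depend on $R$, so $s\ge\|v\|$ also holds for large $R$. Every step is therefore admissible. The final matrix $D_0-S$ is within $\eta$ of $D_1$.

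*Limit.* We have found maps in $\mathcal N$, independent of $u$, whose images of $\mathbf x$ have distance matrices tending to $D(\mathbf y)$. Translate the last point to the origin and project onto the span of the others, identified with $\mathbb R^{r-1}$. By the Arzelà–Ascoli theorem, a subsequence of the resulting maps converges to some $\tilde g\in\mathcal N$ with $D(\tilde g(\mathbf x))=D(\mathbf y)$. Congruent configurations are related by an affine map with linear part of norm at most one. Composing with that map gives $g$. ∎

The reproducible plants can now be described.

**Theorem 7.** *Let $\sigma$ be non-affine with $L_\sigma=1$, and let $0<K<1/\sqrt N$. A plant is $K$-reproducible if and only if*

$$
Q[F(\mathbf x,u)]\le K^2Q[\mathbf x] \tag{7}
$$

*for every finite configuration $\mathbf x$ in $\mathcal X$, every $u\in\mathcal U$, and every multiplier $Q$ of matching size.*

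**Proof.** Let $Z$ be the matrix with rows $z_i^\top$. Then $Q[\mathbf z]$ is the squared Frobenius norm of $Q^{1/2}Z$. Since $Q\mathbf 1=0$, it follows that $Q[U\mathbf z+b]\le\|U\|^2Q[\mathbf z]$. Summing Definition 5 over the components gives $Q[\sigma(\mathbf z)]\le Q[\mathbf z]$. For fixed $u$, the terms $W_iu$ act as biases, so every network satisfies

$$
Q[f(\mathbf x,u)]\le G^2Q[\mathbf x]. \tag{8}
$$

Necessity now follows from Lemma 3.

Conversely, assume (7). The multiplier $Q[\mathbf t]=(t_1-t_2)^2$ shows that $F(\cdot,u)/K$ is 1-Lipschitz. Let $\mathbf x$ be a finite $\delta$-net of $\mathcal X$. By (4) and Lemma 6, for each $\bar u\in\mathcal U$ there is $g_{\bar u}\in\mathcal N$, independent of $u$, that agrees with $F(\cdot,\bar u)/K$ on $\mathbf x$. The two maps differ by at most $2\delta$ on $\mathcal X$.

By uniform continuity, $g_{\bar u}$ is within $3\delta$ of $F(\cdot,u)/K$ for all $u$ near $\bar u$. Cover $\mathcal U$ by finitely many such neighborhoods, and combine the corresponding maps through a subordinate partition of unity. By Lemma 4(c), the result lies in $\mathcal N$, and it is within $3\delta$ of $F/K$. Multiplying an approximating chain by $K$ and applying Lemma 3 completes the proof. ∎

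### 3.3 Lossless activation functions

We call $\sigma$ *lossless* if every plant that is $K$-Lipschitz in $x$ is $K$-reproducible. To decide when this happens, consider the nonnegative measures

$$
\mu_\pm=(1\pm\sigma'(t))\,dt.
$$

For $a\le b$, they satisfy $\ell(a,b)=\mu_+([a,b])\,\mu_-([a,b])$.

**Definition 8 (Doubling).** A measure $\mu$ is *doubling* if there is $C\geq1$ such that $\mu(I)\le C\mu(I')$ for all adjacent intervals $I,I'$ of equal length. It is *doubling at small scales* if, for some $C\geq1$ and $\delta>0$, this holds for all such intervals of length at most $\delta$.

Doubling of $\mu_\pm$ is the quasisymmetry condition of Beurling and Ahlfors (1956) for the functions $t\pm\sigma(t)$. We also introduce

$$
c_\sigma=\inf\frac{\ell(a,w)+\ell(w,b)}{\ell(a,b)},\qquad\kappa_\sigma=\sqrt{1-2c_\sigma}, \tag{9}
$$

where the infimum runs over $a<b$ with $\ell(a,b)>0$, and $w\in\mathbb R$.

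If $w\notin[a,b]$, the ratio in (9) is at least one. Otherwise it equals

$$
\eta_+\eta_-+(1-\eta_+)(1-\eta_-),\qquad\eta_\pm=\frac{\mu_\pm([a,w])}{\mu_\pm([a,b])}. \tag{10}
$$

Choosing $w$ with $\eta_+=1/2$ shows that $c_\sigma\le1/2$. Hence $\kappa_\sigma\in[0,1]$, and

$$
\kappa_\sigma^2=\sup\,(2\eta_+-1)(1-2\eta_-). \tag{11}
$$

By the next Lemma and (8), $\kappa_\sigma$ is the largest slope of a symmetric three-point V that networks of unit gain can approach.

**Lemma 9.** *For $\kappa\ge0$, the form*

$$
Q_\kappa[\mathbf t]=(t_1-2t_2+t_3)^2+\kappa^2(t_1-t_3)^2
$$

*is a multiplier if and only if $\kappa\ge\kappa_\sigma$. Moreover, some scalar $g\in\mathcal N$, independent of $u$, satisfies $g(0)=0$ and $g(\pm1)=\kappa_\sigma$.*

**Proof.** The first claim follows from (9) and the identity

$$
Q_\kappa[\mathbf t]-Q_\kappa[\sigma(\mathbf t)]=2\ell(t_1,t_2)+2\ell(t_2,t_3)-(1-\kappa^2)\ell(t_1,t_3).
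$$

For the second, take $\mathbf x=(-1,0,1)$ and $\mathbf y=(\kappa_\sigma,0,\kappa_\sigma)$. The entries $(1,2)$, $(2,3)$, $(1,3)$ of $D(\mathbf x)-D(\mathbf y)$ are $2c_\sigma$, $2c_\sigma$, $4$. This matrix is the limit of

$$
\frac{2}{\ell(a,b)}\big[\Lambda(a,w,b)+\Lambda(b,w,a)\big]
$$

along a minimizing sequence in (9). Lemma 6 applies. ∎

In particular, (8) implies that every network satisfies

$$
\|f(e,u)-2f(0,u)+f(-e,u)\|\le2G\kappa_\sigma\qquad\text{whenever }\|e\|=1. \tag{12}
$$

**Theorem 10.** *Let $\sigma$ be non-affine with $L_\sigma=1$. For any $N,m,p\geq1$ and $0<K<1/\sqrt N$, the following are equivalent.*

*(i) The activation $\sigma$ is lossless.*

*(ii) The delayed rectifier $y_{k+1}=K|e_1^\top u_{k-1}|\,e_1$ is $K$-reproducible.*

*(iii) $\kappa_\sigma=1$.*

*(iv) At least one of $\mu_+$ and $\mu_-$ is not doubling.*

**Proof.** Clearly (i) implies (ii). Assume (ii), and apply (12) along the state coordinate holding $e_1^\top u_{k-1}$. The rectifier has a second difference of norm $2K$, so $2K\le2K\kappa_\sigma$. This gives (iii).

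Assume (iii), so that $c_\sigma=0$. Fix $i\ne j$ and a minimizing sequence in (9). Let $t_i=a$ and $t_j=b$, and set all other entries of $\mathbf t$ equal to $w$. Then

$$
\Lambda(\mathbf t)/\ell(a,b)\to e_ie_j^\top+e_je_i^\top. \tag{13}
$$

Thus $\mathcal C$ contains every symmetric, entrywise nonnegative matrix with zero diagonal. By (4), every plant that is $K$-Lipschitz in $x$ satisfies (7). Theorem 7 gives (i).

It remains to compare (iii) and (iv). Suppose that both measures are doubling with constant $C$. For $w\in[a,b]$, one of $[a,w]$ and $[w,b]$ contains a half of $[a,b]$. It therefore carries at least the fraction $1/(1+C)$ of both masses. By (10), $c_\sigma\ge(1+C)^{-2}$, so (iii) fails.

Conversely, suppose that $\mu_-$ is not doubling; the case of $\mu_+$ is symmetric. For any integer $J\ge2$, there are adjacent intervals $I_0,I$ of equal length $h$ with $\mu_-(I_0)<J^{-J}\mu_-(I)$. Cut $I$ into $J$ equal pieces, and let $I_j$ be the union of $I_0$ with the $j$ nearest pieces. For some $j\geq1$,

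$$
\mu_-(I_{j-1})<\mu_-(I_j)/J,
$$

since otherwise $\mu_-(I_0)\ge J^{-J}\mu_-(I_J)$.

The sum $\mu_++\mu_-$ is twice the Lebesgue measure. Hence $\mu_+(I_0)\ge2h(1-J^{-J})\geq h$, while the $j$-th piece has $\mu_+$-mass at most $2h/J$. Split $I_j$ into $I_{j-1}$ and that piece. The two terms of (10) are then at most $1/J$ and $2/J$. Therefore $c_\sigma\le3/J$ for every $J$, and (iii) holds. ∎

Condition (2) allows a large layer to be compensated by a small one. If each layer is normalized separately, as in the literature on static networks, only small scales matter.

**Corollary 11.** *Let $\sigma$ be non-affine with $L_\sigma=1$. Consider networks (1) of arbitrary depth and width, without the input $u$, and with $\|U_i\|\le1$ for all $i$. For any $d,d'\ge1$, they approximate every 1-Lipschitz map $\mathbb R^d\to\mathbb R^{d'}$ uniformly on compact sets if and only if at least one of $\mu_\pm$ is not doubling at small scales.*

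**Proof.** Suppose that both measures are doubling at small scales, with constants $C$ and $\delta$. Put $\kappa^2=1-2(1+C)^{-2}<1$. The preceding proof gives $Q_\kappa[\sigma(\mathbf t)]\le Q_\kappa[\mathbf t]$ for triples of diameter at most $\delta$.

Every neuron's argument is now 1-Lipschitz in $x$. Thus the proof of (8) applies to $Q_\kappa$ and $\mathbf x=(-\delta e_1/2,0,\delta e_1/2)$. It bounds the second difference of the network by $\kappa\delta$, so $x\mapsto|e_1^\top x|\,e_1$ cannot be approximated.

For the converse, it suffices to interpolate 1-Lipschitz data by limits of chains whose scales all equal one. Compositions, affine maps, direct sums, and the lifting in Lemma 6 need no other scale. Only the steering must be changed.

The intervals in the proof of Theorem 10 can now be taken arbitrarily short. By (13), we may choose $S=\sum_lc_l\Lambda(\mathbf t^l)$ within $\eta$ of $D_0-D_1$, with at most $r^2$ terms and with every $\mathbf t^l$ of diameter at most $\eta$. Subtract $\Lambda(\mathbf t^l)$, using (6) with $s=1$, at each of the instants $1/c_l,2/c_l,\dots$ lying in $[0,1]$. Perform all these steps in chronological order.

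At an instant $\tau$, the number of steps of type $l$ differs from $\tau c_l$ by at most one. The matrices therefore stay within $O(\eta)$ of the segment and end within $O(\eta)$ of $D_1$. For small $\eta$, (5) gives $\|v\|^2\le r\eta^2/\gamma\le1$, so all steps are admissible. The limit is taken as in Lemma 6. ∎

### 3.4 A hierarchy of sigmoids

Activations that are not lossless need not be equivalent to each other. For $2<q<\infty$, consider

$$
\sigma^{(q)}(t)=\frac{t}{(1+|t|^{q-2})^{1/(q-2)}}.
$$

These functions have Lipschitz constant one. The case $q=3$ is the softsign, and the limit $q\to\infty$ is the hard saturation. Let $\mathcal P_q$ be the set of plants that are $K$-reproducible with $\sigma^{(q)}$, and let $\kappa_q$ be the corresponding constant in (9).

**Theorem 12.** *Let $0<K<1/\sqrt N$ and $2<q<\infty$. A positive semidefinite $Q$ with $Q\mathbf 1=0$ is a multiplier of $\sigma^{(q)}$ if and only if $e^{-\tau Q}$ is nonexpansive in the $\ell^q$ norm for all $\tau\ge0$. Furthermore,*

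$$
\mathcal P_q\subsetneq\mathcal P_{\tilde q}\qquad\text{for }2<q<\tilde q<\infty,
$$

*and $\kappa_q$ increases strictly to one as $q\to\infty$.*

**Proof.** Let $\psi(t)=|t|^{q-2}t$. The flow of $\dot t=-\psi(t)$ at time $\tau>0$ is $\sigma^{(q)}(st)/s$, where $s^{q-2}=(q-2)\tau$. By homogeneity, $Q$ is a multiplier exactly when $Q[\mathbf t]$ does not increase along this flow, that is, when

$$
\psi(\mathbf t)^\top Q\,\mathbf t\ge0\qquad\text{for all }\mathbf t. \tag{14}
$$

Along $\dot{\mathbf t}=-Q\mathbf t$, the derivative of $\sum_i|t_i|^q$ is $-q\,\psi(\mathbf t)^\top Q\mathbf t$. This proves the first claim.

If $Q$ is a multiplier of $\sigma^{(\tilde q)}$, then $e^{-\tau Q}$ is nonexpansive in both $\ell^{\tilde q}$ and $\ell^2$. The Riesz–Thorin interpolation theorem makes it nonexpansive in $\ell^q$. Hence $Q$ is a multiplier of $\sigma^{(q)}$, and Theorem 7 gives $\mathcal P_q\subseteq\mathcal P_{\tilde q}$.

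To obtain strictness, apply (14) to $Q_\kappa$ at $\mathbf t=(a,w,b)$. For $a=b$ the inequality always holds. Otherwise, symmetry and homogeneity reduce it to $b=1$ and $-1\le a<1$. Lemma 9 yields

$$
\kappa_q^2=\sup_{a\le w\le1}(2\xi-1)(1-2\zeta),\qquad\xi=\frac{w-a}{1-a},\qquad\zeta=\frac{\int_a^w|t|^{q-2}dt}{\int_a^1|t|^{q-2}dt}, \tag{15}
$$

since points $w\notin[a,1]$ give negative values.

At $a=0$, the product is $(2w-1)(1-2w^{q-1})$. This shows that $\kappa_q>0$ and that $\kappa_q\to1$ as $q\to\infty$. As $a\to1$, we have $\zeta-\xi\to0$ uniformly. The product therefore extends continuously to $(a,\xi)\in[-1,1]\times[0,1]$, with nonpositive values at $a=1$. Its positive supremum is thus attained with $a<1$.

The left half of $[a,1]$ carries at most half of the mass of $|t|^{q-2}dt$. So a maximizer has $\xi>1/2>\zeta$, and in particular $0<w<1$. Keep this pair $(a,w)$ fixed and increase $q$. If $a\le0$, then

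$$
1-2\zeta=\frac{1-|a|^{q-1}-2w^{q-1}}{1+|a|^{q-1}}
$$

is positive and increases strictly. If $a>0$, the density is multiplied by a strictly increasing function, so $\zeta$ again decreases strictly. Hence $\kappa_{\tilde q}>\kappa_q$.

Finally, let $g$ be given by Lemma 9 for $\sigma^{(\tilde q)}$. The plant $y_{k+1}=Kg(e_1^\top u_{k-1})\,e_1$ belongs to $\mathcal P_{\tilde q}$ by Lemma 3. By (12), it does not belong to $\mathcal P_q$. ∎

### 3.5 Summary

Condition (2) treats all activations with the same Lipschitz constant alike, but they leave different plants available. The multipliers of a single neuron restrict networks of every size, and there are no other restrictions. For a given activation, the doubling test decides whether these restrictions amount to more than a Lipschitz bound.

## 4. Illustrative examples

Table 1 applies the two criteria to several activations, normalized so that $L_\sigma=1$. In each case $1+\sigma'$ is bounded away from zero, so only $\mu_-$ matters.

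| Activation | Behavior of $1-\sigma'$ | Lossless (Theorem 10) | Layerwise dense (Corollary 11) |
|---|---|---|---|
| ReLU, leaky ReLU, hard saturation | zero on an interval | yes | yes |
| Primitive of the Gaussian distribution function | Gaussian tail | yes | yes |
| Softplus | $1/(1+e^t)$ | yes | no |
| tanh, logistic, arctan, GELU | comparable to $\min\{(t-t_0)^2,1\}$ | no | no |
| Softsign | comparable to $\min\{\lvert t\rvert,1\}$ | no | no |

*Table 1. Outcome of the doubling tests. The ReLU entry is the theorem of Goujon (2026).*

In the first row, doubling fails at an endpoint of the zero interval. In the second, the mass ratio of $[T+h,T+2h]$ to $[T,T+h]$ tends to zero as $T\to\infty$, for every $h>0$. A real-analytic activation can thus be universal under layerwise normalization.

For softplus, the intervals $[0,T]$ and $[T,2T]$ violate doubling as $T\to\infty$. However, $\log(1-\sigma')$ is Lipschitz, which gives doubling at small scales. In the last two rows, the mass of an interval $I$ is comparable to $|I|\min\{(\operatorname{dist}(t_0,I)+|I|)^\nu,1\}$, with $\nu=2$ and $\nu=1$ respectively. These measures are doubling.

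The loss can also be bounded explicitly. For tanh, take $|a|\le b$ by symmetry. Let $\bar v$ be the mean of $\tanh^2$ over $[a,b]$, and set $\theta=\bar v/\tanh^2b$. Since $\tanh^2t\ge(t/b)^2\tanh^2b$ on this interval, $\theta\ge1/4$. With $\xi=(w-a)/(b-a)$, we have $\xi\ge\theta\eta_-$ and $1-\xi\ge\theta(1-\eta_-)$. Hence $|\xi-\eta_-|\le1-\theta$, and

$$
|\eta_+-\eta_-|=\frac{2|\xi-\eta_-|}{2-\bar v}\le\frac{2(1-\theta)}{2-\theta}\le\frac67 .
$$

The product in (11) is at most $(\eta_+-\eta_-)^2$. Evaluating it also at $(a,w,b)=(-0.4,0.65,1.2)$ gives

$$
0.45\le\kappa_{\tanh}\le6/7.
$$

For softsign, use (15), where the product is at most $(\xi-\zeta)^2$. Let $\bar t$ be the mean of $|t|$ over $[a,1]$. At a maximizer,

$$
0<\xi-\zeta\le\frac{(1-\bar t)^2}{2\int_a^1|t|\,dt}.
$$

The right-hand side is at most $1/4$ for $a\ge0$. For $a\le0$, it is at most $(2-\sqrt2)^2$, because $\bar t\ge\sqrt2-1$ and the denominator is at least one. Together with the pair $(a,w)=(-0.25,0.55)$, this gives

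$$
0.29\le\kappa_3\le0.35.
$$

Now take $m=p=1$ and $N=4$, the dimensions used by Bonassi et al. (2021) for their benchmark. Consider the plant $y_{k+1}=0.49\,|u_{k-1}|$, whose Lipschitz constant is below the threshold $1/2$. By (12), every model satisfying (2) has simulation error at least $(0.49-\kappa_\sigma/2)/2$. This exceeds $0.03$ for tanh and $0.15$ for softsign, at any depth and width. With softplus or the hard saturation, the error can be made arbitrarily small.

The three states used in this bound are reached by the plant from rest in one step. If only trajectories starting from rest are counted, the same lower bounds hold after division by $1+G<3/2$.

## 5. Conclusion

For any non-affine Lipschitz activation and any fixed stability margin, we have characterized the continuous NARX plants on a box that certified NNARX models of unrestricted size can reproduce. A doubling test decides whether the certificate imposes only a Lipschitz bound, and the activations that fail the test include a strictly ordered continuum. Bounds on the required depth and width, the exact value of $\kappa_{\tanh}$, and the corresponding question for matrix-inequality certificates are not addressed here.

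## References

Aharonov, Y. and Vardi, M. (1980). Meaning of an individual "Feynman path". *Physical Review D*, 21, 2235–2240.

Anil, C., Lucas, J., and Grosse, R. (2019). Sorting out Lipschitz function approximation. In *International Conference on Machine Learning*.

Beurling, A. and Ahlfors, L. (1956). The boundary correspondence under quasiconformal mappings. *Acta Mathematica*, 96, 125–142.

Beurling, A. and Deny, J. (1958). Espaces de Dirichlet. I. Le cas élémentaire. *Acta Mathematica*, 99, 203–224.

Bonassi, F., Farina, M., and Scattolini, R. (2021). Stability of discrete-time feed-forward neural networks in NARX configuration. *IFAC-PapersOnLine*, 54(7), 547–552. arXiv:2012.03741.

Bonassi, F., Farina, M., Xie, J., and Scattolini, R. (2022). On recurrent neural networks for learning-based control: recent results and ideas for future developments. *Journal of Process Control*, 114, 92–104.

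D'Amato, F.J., Rotea, M.A., Megretski, A.V., and Jönsson, U.T. (2001). New results for analysis of systems with repeated nonlinearities. *Automatica*, 37, 739–747.

D'Amico, W., La Bella, A., and Farina, M. (2022). An incremental input-to-state stability condition for a generic class of recurrent neural networks. arXiv:2210.09721.

Goujon, A. (2026). Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

Leshno, M., Lin, V.Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 861–867.

Murari, D., Furuya, T., and Schönlieb, C.-B. (2025). Approximation theory for 1-Lipschitz ResNets. In *Advances in Neural Information Processing Systems*. arXiv:2505.12003.

Murari, D., Furuya, T., and Schönlieb, C.-B. (2026). Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

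Neumayer, S., Goujon, A., Bohra, P., and Unser, M. (2023). Approximation of Lipschitz functions using deep spline neural networks. *SIAM Journal on Mathematics of Data Science*, 5, 306–322. arXiv:2204.06233.

Schoenberg, I.J. (1935). Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espaces distanciés vectoriellement applicable sur l'espace de Hilbert". *Annals of Mathematics*, 36, 724–732.

Schoukens, J. and Ljung, L. (2019). Nonlinear system identification: a user-oriented road map. *IEEE Control Systems Magazine*, 39(6), 28–99.
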